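# Searching in the Dark Without Writing the Path: Tight Depth Bounds for Transformers That Imitate Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can replace the selection rule of an external tree search, but existing constructions use width linear in the search budget $T$ or emit intermediate tokens at every step. We determine how many layers are needed without either resource. Our model is a decoder of polylogarithmic width and precision. It names the next state in one token, from a trace that does not repeat the frontier. Best-first search needs only constant depth: five layers reproduce it exactly, and eight layers with random weights handle any given trace with high probability. UCT needs growing depth, even on a complete binary tree with zero feedback and random tie-breaking. On that instance there is a threshold at $\log\log\log T\pm O(1)$ layers. Above it, a Transformer can predict a move that UCT could make at almost every step. Below it, every Transformer fails to do so at almost every step. Reproducing all steps of UCT with fixed tie-breaking, on binary trees of logarithmic depth with $O(\log T)$-bit feedback, takes $\log\log T-\log\log\log T\pm O(1)$ layers. The lower bounds are unconditional. The constructions use hard attention, arbitrary token-wise functions and, for UCT, state names that encode tree addresses.

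## 1 Introduction

Tree search with a language model repeats three operations: proposing continuations, scoring them, and choosing one to pursue. The choice is usually made by an external algorithm. Kim et al. (2026) isolate it in *unknown tree search with bandit feedback*, where the environment supplies continuations and scores and the model only chooses. They prove that constant-depth Transformers implement several selection rules. Their embedding dimension is linear in the budget $T$. For path-based rules such as UCT (Kocsis and Szepesvári, 2006), their model also writes out a root-to-leaf path before each choice.

Their experiments leave a puzzle. Models trained without these paths imitate leaf-based rules move by move. For path-based rules, they match search performance but have a large KL divergence from the reference moves. Kim et al. suggest two causes: the missing paths, and the random order in which interchangeable states are visited. Neither was shown to be an obstacle in principle. This leads to our question:

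> *Which search algorithms can a small Transformer imitate without intermediate tokens, and how deep must it be?*

We answer it for the linear-length trace format of Kim et al., in which each selection is one token. We measure width by the number $W$ of bits that attention can deliver to one position in one layer. Logarithms are in base two. Our contributions are as follows:

- **Best-first search has constant depth.** With polylogarithmic $W$, five layers reproduce best-first search, including greedy leaf sampling with fixed tie-breaking. Eight layers with random weights find the best frontier state, with high probability, after any given sequence of earlier selections (Theorem 1).
- **Almost every step of UCT is hard on its simplest instance.** Take a complete binary tree, zero feedback and uniform tie-breaking. At fixed depth and $W=T^{o(1)}$, a Transformer reading UCT's trace almost never proposes a move that UCT could make. For polylogarithmic $W$, the depth at which this changes is $\log\log\log T\pm O(1)$ (Theorem 2).
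- **Exact imitation has a tight depth–width law.** On binary trees of depth $O(\log T)$ with $O(\log T)$-bit feedback, reproducing UCT with fixed tie-breaking takes $\log(\log T/\log W)\pm O(1)$ layers. This holds for every $W$ from a fixed power of $\log T$ up to $T$ (Theorem 3).

The lower bounds use no complexity conjecture and allow hard or finite-precision softmax attention. The constructions use hard attention and arbitrary token-wise functions, as do those of Kim et al. The UCT constructions also assume that a state's name is its address in the tree.

## 2 Related Work

**Transformers That Search.** Lehnert et al. (2024) train Transformers on traces of A\*. Yang et al. (2026) and Ma and Sojoudi (2026) analyze how search behavior emerges in training. Dutta et al. (2026) implement depth-first search and Dijkstra's algorithm with embeddings that have a coordinate for each vertex. Li et al. (2026) simulate general Word RAM programs at polylogarithmic width, using polylogarithmically many tokens per instruction. Our constructions have polylogarithmic width and use no intermediate tokens.

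**Lower Bounds on Depth.** Sanford et al. (2024) solve $k$-hop induction in $O(\log k)$ layers by pointer doubling, and prove a matching bound under a conjecture on parallel computation. Chen et al. (2024) prove unconditionally that $L$-layer decoders need width $n^{2^{-4L}}$ for the worst case of a specially designed composition task.

We take two ideas from Chen et al. The first is to split the context into blocks that shrink toward the present, as in the chronogram of Fredman and Saks (1989). The second is that versions of a block which later positions cannot yet distinguish share their next message from earlier blocks. Our argument must also cover a distribution generated by the search algorithm itself. In it, a step has many correct answers, and the trace displays solutions to neighboring subproblems.

**Other Tools.** Theorem 1 adapts the dynamization method of Bentley and Saxe (1980) and Overmars and van Leeuwen (1981). It also uses count-and-sum buckets, as in Goodrich and Mitzenmacher (2011). The UCT constructions use pointer doubling. Our lower bounds concern a variant of tree pointer jumping (Viola and Wigderson, 2009), and their replication step resembles dependent random choice (Fox and Sudakov, 2011). The permutation in Lemma 2 is the one underlying the Thorp (1973) shuffle.

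## 3 Problem Formulation and Model Interfaces

An agent explores a hidden rooted tree with branching factor at most $B$. Expanding a state reveals its children and a feedback value in $[0,1]$. The *frontier* consists of the revealed states that have not been expanded. After the root $s_0$ is expanded, the agent selects and expands $T$ frontier states in turn.

### 3.1 Reference Search Algorithms

**Best-First Policies.** A revealed state receives a key computed from its name, its position in the trace and its parent's value. Keys are distinct, and the policy selects the frontier state with the smallest key. Examples include breadth-first search, depth-first search, and greedy leaf sampling with ties broken by name.

**UCT.** Let $\mathrm{count}(u)$ be the number of expanded states in the subtree of $u$, including $u$, and let $\mathrm{sum}(u)$ be their total feedback. UCT walks down from the root. At a state $u$, it selects an unexpanded child if there is one. Otherwise it moves to a child $v$ maximizing
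$$
\frac{\mathrm{sum}(v)}{\mathrm{count}(v)}+c\sqrt{\frac{\ln(2\,\mathrm{count}(u))}{\mathrm{count}(v)}},
$$
where $c>0$ is fixed. Subtrees without frontier states are skipped. A state is *admissible* if UCT selects it with positive probability given the trace so far.

**Local Policies.** More generally, a local policy walks from the root to the frontier and chooses each child deterministically. Its choice at $u$ depends on the counts, sums and numbers of frontier states in the subtrees of $u$ and of its children. UCT with fixed tie-breaking is a local policy.

### 3.2 Model Interface

We use the Leaf-Based Tokenization of Kim et al. An expansion of $s$ with value $v$ and children $s',s'',\ldots$ is written as
$$
\texttt{?}\;\;S_s\;\;\texttt{\%}\;\;V_v\;\;\texttt{\#}\;\;S_{s'}\;S_{s''}\cdots.
$$
The model predicts the state token immediately after each $\texttt{?}$. Traces have length at most $2^w$, and names, values and keys have $O(w)$ bits. The main case is $w=O(\log T)$. In Section 5, the name of a state is its *address*, the sequence of child indices leading to it. Kim et al. use such names in their from-scratch experiments.

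Our Transformer is causal and has $L\ge1$ layers, $H$ heads, dimension $d$ and precision $p\ge w$. The initial state of a position is an arbitrary function of its token and index. Each attention layer is followed by an arbitrary token-wise function. Attention either averages over the positions of maximum score, or is a softmax whose numerator and denominator terms are rounded to $p$-bit fixed-point numbers.

In both cases, the contribution of a set of positions to one query position has a short *summary*. For hard attention, this lists each head's top score, the number of positions attaining it, and the sum of their values. For softmax, it lists the partial numerators and denominators. The query's current state and the summaries of the parts of any partition of its context determine its next state.

The length $W=O(Hdp)$ of a summary is the *bandwidth*. Our lower bounds use only causality and these summaries. They allow random weights and sampled predictions, since this randomness can be fixed in advance. In our constructions, $Hdp$ itself satisfies the stated bound on $W$.

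## 4 Theoretical Analysis of Leaf-Based Search

Attention easily finds the smallest key ever revealed. The difficulty is that expanded states remain in the context, and their earlier tokens cannot be marked as used. Kim et al. handle this with one coordinate per state. A polylogarithmic number of coordinates is enough.

**Theorem 1 (Best-First Policies).** *Fix a best-first policy.*

*(i) A five-layer Transformer of bandwidth $w^{O(1)}$ reproduces its run exactly on every instance.*

*(ii) For every $\eta\in(0,1)$, there is a distribution over eight-layer Transformers of bandwidth $(w+\log(1/\eta))^{O(1)}$ with the following property. On any fixed trace, whichever frontier states it selected, with probability at least $1-\eta$ every prediction is the frontier state with the smallest key.*

The proof is in Appendix B.1. Each dyadic window of the trace is processed by the positions that follow it, at all scales in parallel. For part (ii), we follow the rank of the answer backward in time. At each scale, either a small sketch contains the answer, or its rank changes by an offset that can be computed without knowing the answer.

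> **Finding 1:** Constant-depth causal attention of polylogarithmic bandwidth can maintain the priority queue of a best-first search with no extra tokens.

## 5 Theoretical Analysis of Path-Based Search

### 5.1 Typical Steps

Run UCT with uniform tie-breaking on a complete binary tree of depth greater than $D$, with all feedback equal to zero. This is the usual situation under sparse rewards. For example, take depth $2D$, one goal leaf and one rollout per state. Then all feedback down to depth $D$ is zero with probability at least $1-2^{1-D}$.

UCT expands this tree level by level. Index the steps that expand depth $D$ by $t\in\{0,\ldots,2^D-1\}$. They form the last half of a run with $T=2^{D+1}-2$. Let $A(t)$ be the probability that a Transformer, given UCT's trace before step $t$, predicts an admissible state.

**Theorem 2 (Typical UCT Steps).** *Consider the zero-feedback instance above.*

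*(i) Let $k=2^{L+1}-1$ and $\lambda=\lfloor D/16^k\rfloor$, and suppose $\lambda\ge\max\{12k,\log W\}$. Every $L$-layer Transformer of bandwidth $W$ has*
$$
A(t)\le 2^{-\lambda/2}
$$
*for all but an $e^{-\lambda/12}$ fraction of the steps $t$. In particular, if $W=D^{O(1)}$ and $L\le\log\log D-4$, the average of $A(t)$ tends to $0$ as $D\to\infty$.*

*(ii) There are Transformers with at most $\log\log D+7$ layers and bandwidth $D^{O(1)}$ for which the average of $A(t)$ tends to $1$.*

For fixed $L$, part (i) gives an $\varepsilon_L>0$ such that bandwidth $T^{\varepsilon_L}$ leaves success probability at most $T^{-\varepsilon_L}$ at almost every step. The model is asked only for some admissible move, so the failure is not caused by a difficulty in representing tie-breaking probabilities. The log-sum and Jensen inequalities also give an expected KL divergence from UCT of at least $\lambda/2$ bits at these steps.

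The proofs are in Appendices B.2 and D.1. The lower bound has three steps:

1. **Digits determine the constraints.** At depth $i$, the walk is free if binary digit $i$ of $t$ is zero. Otherwise it must take the branch opposite to an earlier random choice. Constraints near the root were set by short, recent blocks of the trace. Deeper constraints were set by longer, older blocks.
2. **Displayed paths do not help.** We condition on all paths that later blocks could display. Any admissible prediction is unlikely to follow them for long.
3. **A layer at most doubles the reach.** We couple many runs so that all their predictions are determined by a variable that knows little about the oldest block. The runs reach mostly different parts of the tree, so most predictions must be wrong.

Breadth-first search needs only five layers by Theorem 1. On this instance, it has expanded exactly the same states as UCT at the end of every level. Matching outcomes can therefore be easy while matching moves is hard.

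> **Finding 2:** UCT's own random tie-breaking makes almost all of its moves unpredictable to constant-depth Transformers of subpolynomial bandwidth.

### 5.2 All Steps

We next fix the tie-breaking and let the Transformer run the search itself.

**Theorem 3 (Exact Imitation).**

*(i) Consider trees of depth at most $D$ and branching factor at most $B$, where $B\ge2$. For every local policy and integer $1\le b\le D$, a Transformer with $\lceil\log(D/b)\rceil+3$ layers and bandwidth $(B^bw)^{O(1)}$ implements the policy on every trace.*

*(ii) Let UCT break ties toward the first child. For all large $D$, there is a distribution of $O(D)$-bit feedback on the complete binary tree of depth $D+1$ with the following property. If*
$$
2^{L+1}(\log W+13\log D)\le D,
$$
*then an $L$-layer Transformer of bandwidth $W$ reproduces the first $T=2^{D+1}-1$ selections of UCT with probability at most $1/D$.*

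The proofs are in Appendices B.3 and D.2. Taking $B=2$, $w=O(D)$ and $b=\Theta(\log W)$ makes the two parts meet. For a suitable constant $C$ and all $(\log T)^C\le W\le T$, the least sufficient depth on binary trees of depth $O(\log T)$ is
$$
\log\frac{\log T}{\log W}\pm O(1).
$$

> **Finding 3:** On binary trees of logarithmic depth, about $\log\log T$ layers replace both the path tokens and the linear width. At polylogarithmic bandwidth, that many layers are necessary.

## 6 Discussion and Conclusion

Without intermediate tokens, leaf-based and path-based search have different depth requirements. Best-first search has constant depth. Predicting a typical move of uninformed UCT and reproducing every move of UCT each require growing depth, which we determine up to an additive constant. The two causes suggested by Kim et al. act together: the random order of interchangeable states creates a pointer-following problem, and without path tokens the model must solve it within its layers.

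**Limitations and Future Directions.** The bounds are asymptotic, and the constants in Theorem 2 give no information at experimental scales. The from-scratch experiments of Kim et al. repeat the frontier at every step, a quadratic-length format that our lower bounds do not cover. We bound imitation and make no claim that shallow models must earn less reward. Our constructions output one correct move rather than a tie-breaking distribution, and we do not show that training finds them. It remains open whether Theorem 1(ii) holds with one choice of weights for all traces.

## Appendix A: Preliminary Lemmas

### A.1 Range Queries by Attention

A *record* has $O(1)$ integer fields of $O(w)$ bits, one of which is its position. A *range query* specifies an interval for each field.

**Lemma 1.** *Suppose each position holds at most one record, and the first position holds none. In one layer of bandwidth $w^{O(1)}$, every position can make its own range query to the records at or before it. It learns the number of matches, the sum of a field over them, and a match that maximizes or minimizes a field.*

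*Proof.* Split the query into $w^{O(1)}$ disjoint products of dyadic intervals, and use separate heads for each product. Membership in a product means that certain bits take prescribed values. Encode record bits by $\pm1$. Put the prescribed signs in the query vector, with zeros elsewhere, and subtract their number through a constant coordinate. Matches score zero and other records score at most $-2$. A flag gives positions without records a negative score.

Give the first position score zero and value $(1,0)$. Give a record with field $x$ the value $(0,x)$. If there are $N$ matches with sum $S$, attention returns $(1,S)/(N+1)$. Precision $O(w)$ suffices to recover $N$ and $S$.

For a maximum or minimum, exclude the first position, scale up the matching score, and add the signed field and then the position as lower-order terms. The token-wise function combines the results of all products that have a match. ∎

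Several records at one position are kept in numbered slots, with separate heads for each slot and query. To output a state, we place the $\pm1$ code of its name in the final state and use the same codes as unembedding vectors.

### A.2 Search That Balances Counts

Write a state of the complete binary tree as a string $y=y_0y_1\cdots$. Its ancestor at depth $i$ is $y_{<i}$. Write $t=\sum_i t_i2^i$.

A *pass* at $u$ is a move of the walk from $u$ to a child. Suppose the walk always takes the child with the smaller count when the counts differ. Then the passes at $u$ come in pairs. The first pass of a pair goes to some child, which we call the pair's *coin*, and the second goes to the other child. For UCT with zero feedback and uniform tie-breaking, the coins are independent uniform bits.

**Lemma 2.** *Such a search expands the tree level by level. In the round that expands depth $D$, let $F(u,s)$ be the coin of pair $s=0,1,\ldots$ at $u$. Fix a step $t$ of this round and put*
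$$
f(u)=F\bigl(u,\lfloor t/2^{|u|+1}\rfloor\bigr).
$$

*(a) Step $t$ selects the state $y$ with $y_i=t_i\oplus f(y_{<i})$ for all $i<D$. Its ancestor $y_{<i}$ has made $\lfloor t/2^i\rfloor$ earlier passes in this round.*

*(b) For independent uniform coins, the admissible states are the $y\in\{0,1\}^D$ with $y_i=1\oplus f(y_{<i})$ whenever $t_i=1$. For each such $y$, the coins $f(y_{<i})$ with $t_i=0$ are unused before step $t$.*

*Proof.* Assume inductively that the round begins with exactly the states of depth less than $D$ expanded. Siblings then have equal counts.

Before step $t$, the root has made $t$ passes in this round. Suppose a state $u$ of depth $i$ has made $\lfloor t/2^i\rfloor=2s+t_i$ passes. If $t_i=0$, both children have received $s$ visits, and the unused coin $f(u)$ decides between them. If $t_i=1$, child $f(u)$ has received $s+1$ visits and the other has received $s$, so the walk must take the other.

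In both cases, every child the walk can take has received $s=\lfloor t/2^{i+1}\rfloor$ visits in this round. Induction on $i$ gives (a) and (b). At depth $D$ this number is zero, so the $2^D$ steps expand all states of that depth. ∎

## Appendix B: Theoretical Constructions of Transformers

Every layer below is an application of Lemma 1.

### B.1 Proof of Theorem 1

In this proof, $s$ and $t$ denote token positions.

**Layers 1–2: Insertions and Deletions.** Each state token finds the latest marker and the latest value token. A child token computes its key and becomes an *insertion*. A selected-state token, other than the root, copies the key of the insertion with the same name and becomes a *deletion*.

Let $Q_s$ be the set of keys present after position $s$, with $Q_s=\varnothing$ for $s\le0$. Define
$$
\mathrm{rk}_s(x)=|\{x'\in Q_s:x'\le x\}|.
$$
This is a difference of two range counts. A predicting position $t$ must find $x^*=\min Q_t$.

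**Checkpoints and Workers.** Put $t_0=t$ and $t_j=2^j(\lfloor t/2^j\rfloor-2)$ for $1\le j\le w$. For $j\ge1$,
$$
2\cdot2^j\le t-t_j<3\cdot2^j .
$$
The checkpoints decrease, and $t_w\le0$.

For a positive multiple $s$ of $2^j$, the *window* of $(j,s)$ is $(s-6\cdot2^j,s]$. The window of $(j,t_j)$ contains $(t_{j+1},t_j]$. For $j\ge1$, the *first workers* of $(j,s)$ are the positions in $(s,s+2^j]$, and its *second workers* are the next $2^j$ positions. All workers of $(j,t_j)$ lie at or before $t$. For $j=0$, position $t$ performs both roles itself. Each position has $O(w)$ roles.

**Layer 3: Reading Windows.** Each first worker reads six positions of its window, so that together they read all of it.

**Layers 4–5 for Part (i).** On the policy's own trace, every deletion removes the current minimum. Hence a key in $Q_{t_j}$ survives until $t$ exactly when it exceeds all keys deleted in $(t_j,t]$.

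In layer 4, the first workers of $(j,s)$ retain those of their inserted keys that belong to $Q_s$. In the same layer, position $t$ finds the largest key deleted in $(t_j,t]$ for each $j$. In layer 5, it finds the smallest retained key of $(j,t_j)$ above that bound, and takes the minimum over $j$. All these keys belong to $Q_t$, and the windows cover the trace. The result is therefore $x^*$. Induction on the search step proves (i).

**Layers 4–5 for Part (ii): Thresholds.** The first workers of $(j,s)$ compute $\mathrm{rk}_s(x)$ for every key $x$ inserted or deleted in the window. Let $\theta(j,s)$ be the largest such key with rank at most $3\cdot2^j$, or $-\infty$ if there is none. In layer 5, the second workers read this threshold. Position $t$ reads $\theta_j=\theta(j,t_j)$ for every $j$ with $t_j>0$.

**Layers 6–7: Recovering Small Keys.** For each $j$, the token-wise functions contain $g=\lceil w+\log(1/\eta)\rceil$ independent universal hash functions into $6\cdot2^j$ buckets. Each second worker handles six buckets of each function.

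For each of its buckets, a worker computes the count and sum of the keys in
$$
Q_s\cap(-\infty,\theta(j,s)]
$$
that hash there, by subtracting deletions from insertions. If the count is one, the sum is a key. In layer 7, the worker labels this key with its rank in $Q_s$.

The displayed set has at most $3\cdot2^j$ elements and does not depend on the hashes. A given element is therefore alone in its bucket with probability at least $1/2$ for each function. It is recovered with probability at least $1-2^{-g}$.

**Layer 8: Locating the Answer.** Position $t$ has also computed all ranks $\mathrm{rk}_{t_j}(\theta_j)$ and $\mathrm{rk}_{t_{j+1}}(\theta_j)$ in layer 6. We show that these determine a level $j$ with $x^*\in Q_{t_j}$ and $x^*\le\theta_j$, together with $r_j=\mathrm{rk}_{t_j}(x^*)$.

Start from $r_0=1$. Suppose $x^*\in Q_{t_j}$ and $r_j$ is known. Then $x^*\le\theta_j$ exactly when $r_j\le\mathrm{rk}_{t_j}(\theta_j)$, in which case we stop.

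Otherwise, note that $r_j\le1+t-t_j\le3\cdot2^j$, because every smaller key of $Q_{t_j}$ is deleted by time $t$. By the maximality of $\theta_j$, the window contains no operation on a key in $(\theta_j,x^*]$. Thus $x^*\in Q_{t_{j+1}}$ and
$$
r_{j+1}=r_j+\mathrm{rk}_{t_{j+1}}(\theta_j)-\mathrm{rk}_{t_j}(\theta_j).
$$
The recursion stops because $Q_{t_w}$ is empty, and it is a token-wise computation.

At the stopping level, position $t$ retrieves the key of rank $r_j$ from the second workers of $(j,t_j)$. In both parts we may append the name to the key, so the key identifies the state. A union bound over at most $2^w$ predictions proves (ii). ∎

### B.2 Proof of Theorem 2(ii)

The model computes the admissible state $y^*$ that takes child $0$ at every free digit:
$$
y_i^*=\begin{cases}0,&t_i=0,\\ 1\oplus f(y^*_{<i}),&t_i=1.\end{cases}\tag{1}
$$
For uniform $t$, its digits are independent and equal one with probability $1/4$. Its likely prefixes are thus few enough for earlier positions to check all of them.

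**Scales.** Let $D$ be large. Put $\ell_0=0$, $\ell_1=\lceil\log D\rceil$ and $\ell_{j+1}=\min\{D,\lfloor1.05\ell_j\rfloor\}$, stopping at $\ell_K=D$. Then $K\le32\log D$, and $\ell_{j-1}\le0.97\ell_j$ for $1\le j<K$.

Let $\Sigma_j$ be the set of strings of length $\ell_j$ with at most $0.3\ell_j$ ones. The binary entropy of $0.3$ is less than $0.882$, so $|\Sigma_{j+1}|\le2^{0.93\ell_j}$ for $j\ge1$.

Let $I_j$ be the dyadic interval of $2^{\ell_j}$ steps containing $t$. For $1\le j<K$, the *level-$j$ workers* of such an interval are the $\texttt{?}$ tokens of its first $|\Sigma_{j+1}|$ steps. Each is assigned a different string of $\Sigma_{j+1}$. Every step has seven tokens, so a position knows its step and its assignments.

With probability $1-o(1)$ over $t$ and the coins, both of the following hold:

- $y^*_{<\ell_j}\in\Sigma_j$ for every $j\ge1$.
- For every $1\le j<K$, the number $t$ has a digit one in $[0.97\ell_j,\ell_j)$.

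Indeed, each condition fails at scale $j$ with probability $e^{-\Omega(\ell_j)}$, and the $\ell_j$ are distinct integers of size at least $\log D$. The second condition makes $I_{j-1}$ start at least $2^{0.97\ell_j}$ steps into $I_j$. Hence all workers of $I_j$ precede $I_{j-1}$.

**Layer 1: Testing Candidates.** A worker of $I_j$ tests its string $y$ against rule (1) on the digits $[\ell_j,\ell_{j+1})$. It knows the digits of $t$ from $\ell_j$ upward.

If $t_i=1$, consider the $2^i$ steps $t'$ with $\lfloor t'/2^i\rfloor=\lfloor t/2^i\rfloor-1$. They precede $I_j$. By Lemma 2(a), exactly one passes through $y_{<i}$, and it continues to child $f(y_{<i})$. So digit $i$ passes the test exactly when none of these steps has prefix $y_{<i+1}$. This is a range query.

The predicting position acts as level zero and tests all $2^{\ell_1}\le2D$ strings on the digits $[0,\ell_1)$ itself.

**Remaining Layers: Doubling.** A worker or predicting position that holds a string of length $\ell_j<D$ looks at the level-$j$ workers of its own interval. It finds the one whose candidate passed the test and extends its string, and copies that worker's current string. Rule (1) makes this worker unique.

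After $h$ such layers, the level-$j$ worker on $y^*$ holds the prefix of $y^*$ of length $\ell_{\min\{j+2^h,K\}}$. Thus the predicting position holds $y^*$ after a total of $1+\lceil\log K\rceil\le\log\log D+7$ layers. Each position makes $D^{O(1)}$ range queries per layer. ∎

### B.3 Proof of Theorem 3(i)

**Layers 1–2: Collecting an Expansion.** The $\texttt{?}$ following expansion $\tau$ finds the latest $\texttt{\#}$. From that position it obtains the number of children, and reads the expanded state $s_\tau$ and its value.

**Layer 3: Short Walks.** Consider each ancestor $u$ of $s_\tau$, including $s_\tau$. For every address at most $b$ levels below $u$, this token queries the subtree's count and sum, and the state's number of children if it is expanded. Subtrees are intervals in lexicographic order, so these are range queries. The number of frontier states in the subtree of a revealed state is also a range sum: it equals $1+\sum_s(\text{number of children of }s-1)$, summed over the expanded states $s$ in the subtree.

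Let $J_\tau^h(u)$ be the state reached from $u$ by $h$ moves of the policy after expansion $\tau$, stopping at the frontier. We need it only when the subtree of $u$ contains a frontier state. The token now computes $J_\tau^b(u)$ for each such ancestor.

**Remaining Layers: Doubling.** Let $v=J_\tau^h(u)$. Find the latest expansion $\sigma\le\tau$ in the subtree of $v$. If there is none, $v$ is a frontier state and $J_\tau^{2h}(u)=v$. Otherwise the subtree has not changed since $\sigma$, so
$$
J_\tau^{2h}(u)=J_\sigma^h(v).
$$
The token following expansion $\sigma$ holds this value, and one layer retrieves it. After $\lceil\log(D/b)\rceil$ such layers, the value at the root is the next selection. ∎

## Appendix C: A Lower Bound for Following Pointers

Let $k=2^{L+1}-1$ and $0=\ell_0<\cdots<\ell_k=D$. *Segment $j$* of the binary tree consists of the depths in $[\ell_{j-1},\ell_j)$. A fixed set of states carries independent uniform bits $x(u)$. Let $X_j$ collect the bits in segment $j$.

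In segment $j$, some $b_j$ depths are *tested*. A state $y$ of depth $\ell_j$ is *open* if, for every tested depth $i$ of that segment, $y_{<i}$ carries a bit and $y_i=x(y_{<i})$. A fixed state is open with probability at most $2^{-b_j}$.

The state $y$ is *live* if $y_{<\ell_1},\ldots,y_{<\ell_j}$ are all open. At most $2^{q_j}$ states of depth $\ell_j$ are live, where
$$
q_j=\ell_j-(b_1+\cdots+b_j).
$$

The input consists of blocks $k,k-1,\ldots,0$ of fixed lengths, in this order. Block $j\ge1$ is a function of $X_j$, and block $0$ is constant. For $j<k$, block $j$ has at most $8\cdot2^{\ell_j}$ tokens.

**Proposition 1.** *Choose positive integers $r$, $m_1\le\cdots\le m_{k-1}$ and $\kappa_1,\ldots,\kappa_{k-1}$. Put $M_j=\prod_{i\le j}m_i\kappa_i$, with $M_0=M_{-1}=1$, and*
$$
\delta=8kLW\max_{0\le j\le k-3}\frac{2^{\ell_j}}{M_{j-1}m_{j+1}m_{j+2}}.
$$
*An $L$-layer Transformer of bandwidth $W$ outputs a live state of depth $D$ with probability at most*
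$$
kr^k\delta+2^{3-b_k}+\sum_{j=1}^{k-1}2^{q_j+3}\bigl(8m_j2^{-b_j}\bigr)^r+\sum_{j:\,\kappa_j>1}M_j2^{2q_j-\ell_j}.\tag{2}
$$

We may assume that the Transformer is deterministic. Information is measured in nats in this appendix.

### C.1 Coupling Many Runs

For $i=0,\ldots,k-1$ we construct a joint law of $(U_i,X_{>i})$, in which $X_{>i}$ has its original law. The variable $U_0$ is constant. Stage $i\ge1$ has three operations.

1. **Replicate.** Draw $(U_{i-1},X_{>i})$ from the previous law. Given this pair, draw $m_i$ independent *replicas* from the conditional law of $X_i$.
2. **Record.** Compute a string $R_i$ from $(U_{i-1},X_{>i})$, as specified below. Let $V_i$ consist of $U_{i-1}$, the replicas and $R_i$.
3. **Duplicate.** Given $X_{>i}$, let $U_i$ consist of $\kappa_i$ independent samples of $V_i$.

Choosing one sample and one of its replicas *unfolds* $(U_i,X_{>i})$ into a pair $(U_{i-1},X_{\ge i})$ with exactly the law of the previous stage. An *index* of stage $i$ is a sequence of such choices for stages $i,\ldots,1$. There are $M_i$ indices. Each unfolds $(U_i,X_{>i})$ into a full input with the original law, whose components $X_1,\ldots,X_i$ are determined by $U_i$.

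**Lemma 3.** *The strings $R_i$ can be chosen so that $I(U_i;X_{>i})\le\delta M_i$ for all $i$, and the prediction for each index of stage $k-1$ is almost surely a function of $U_{k-1}$.*

*Proof.* Call $(j,h)$ *settled at stage $i$* if, for every index of that stage, the states of block $j$ after $h$ layers are almost surely a function of $U_i$. Unfolding preserves laws, so a settled pair stays settled. We arrange that
$$
(j,h)\text{ is settled at stage }j+2^{h+1}-2,\tag{3}
$$
whenever that stage exists. For $h=0$, this holds because the replicas of $X_j$ belong to $U_j$ and block $0$ is constant.

**The Recorded Strings.** At stage $i$, consider each $h<L$ with $j=i-2^{h+1}\ge0$. The pair $(j,h)$ was settled at stage $i-2$. By causality, the states of block $j$ do not depend on the choices at stages below $j$. Also, $U_{i-1}$ contains $\kappa_{i-1}$ samples of $U_{i-2}$. Thus $U_{i-1}$ determines a list of
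$$
\kappa_{i-1}M_{i-2}/M_{j-1}
$$
versions of these states that covers all indices. The list does not depend on which replicas of $X_{i-1}$ and $X_i$ are chosen.

For each version and each position of block $j$, put into $R_i$ the summary of all blocks $j'>i$ at layer $h+1$. The states of those blocks depend only on $X_{>i}$, so $R_i$ has the required form.

To prove (3) for $(j,h+1)$, put $i=j+2^{h+1}$. The pairs $(j,h),\ldots,(i,h)$ are all settled by stage $i+2^{h+1}-2=j+2^{h+2}-2$. They determine the contributions of blocks $j,\ldots,i$, and $R_i$ supplies the remaining summary. This proves (3). In particular, $(0,L)$ is settled at stage $k-1$.

**The Information Bound.** Write $U=U_{i-1}$ and $Z=X_{>i}$. The replicas are independent given $(U,Z)$, so
$$
I(U,\text{replicas};Z)\le I(U;Z)+m_iI(X_i;Z\mid U).
$$
Since $X_i$ and $Z$ are independent,
$$
I(X_i;Z\mid U)\le I(X_i;U,Z)=I(X_i;U\mid Z).
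$$
By the chain rule, $I(U,\text{replicas};Z)\le m_iI(U;X_{\ge i})$. Recording adds at most the length $|R_i|$. Duplication multiplies the information by at most $\kappa_i$, again by conditional independence. Therefore
$$
\frac{I(U_i;X_{>i})}{M_i}\le\frac{I(U_{i-1};X_{\ge i})}{M_{i-1}}+\frac{\kappa_i|R_i|}{M_i}.
$$
Each of the at most $L$ pairs $(j,h)$ contributes at most
$$
\frac{8\cdot2^{\ell_j}W}{M_{j-1}m_{i-1}m_i}\le\frac{\delta}{kL}
$$
to the last term, because $i\ge j+2$ and the $m_i$ are nondecreasing. Summing over the stages proves the lemma. ∎

### C.2 Proof of Proposition 1

**A Density Inequality.** Let $\mu$ be a law on bit strings and $\nu$ the uniform law. Let $\mu_a,\nu_a$ be their marginals on sets of coordinates indexed by $a$, with each coordinate in at most $R$ sets. Then
$$
\sum_a\Pr_\mu\!\left[\frac{\mu_a}{\nu_a}>8\right]\le\sum_a\mathrm{KL}(\mu_a\|\nu_a)\le R\,\mathrm{KL}(\mu\|\nu).\tag{4}
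$$
For the first inequality, write the divergence as $\mathbb E_{\nu_a}[\phi\ln\phi-\phi+1]$ with $\phi=\mu_a/\nu_a$. The integrand is nonnegative and exceeds $\phi$ when $\phi>8$.

The second is a form of Shearer's inequality (Gavinsky et al., 2015). To verify it, order the bits. By the chain rule, $\mathrm{KL}(\mu_a\|\nu_a)$ is at most the sum, over its coordinates $u$, of $\ln2-H_\mu(x_u\mid\text{all earlier bits})$. These terms are nonnegative, and their sum over all coordinates is $\mathrm{KL}(\mu\|\nu)$.

**Separating the Runs.** For an index $a$ of stage $j$, let $\Lambda(a)$ be its set of live states at depth $\ell_j$. This set is determined by $U_j$. Call a family of indices *spread* if no state belongs to more than $r^j$ of its sets $\Lambda(a)$.

Choose a largest spread family $G_j$ as a function of $U_j$, and put $\gamma_j=1-\mathbb E|G_j|/M_j$. At stage zero the only live state is the root, so $\gamma_0=0$. We claim
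$$
\gamma_j\le\gamma_{j-1}+r^{j-1}\delta+2^{q_j+3}(8m_j2^{-b_j})^r+\mathbf 1[\kappa_j>1]\,M_j2^{2q_j-\ell_j}.\tag{5}
$$

Consider the replication at stage $j$. Condition on $(U_{j-1},X_{>j})$, and let $\mu$ be the conditional law of $X_j$. By independence and Lemma 3,
$$
\mathbb E\,\mathrm{KL}(\mu\|\nu)=I(X_j;U_{j-1}\mid X_{>j})\le\delta M_{j-1}.
$$
For $a\in G_{j-1}$, let $\mu_a$ be the marginal on the bits of segment $j$ in the subtrees of $\Lambda(a)$. Each bit is used by at most $r^{j-1}$ indices.

Call a replica *biased for $a$* if $\mu_a/\nu_a>8$ at that replica. Discard these index–replica pairs. By (4), their expected number is at most $r^{j-1}\delta M_{j-1}m_j$.

For a fixed state of depth $\ell_j$ below $\Lambda(a)$, the probability that a replica is unbiased for $a$ and makes the state open is at most $8\cdot2^{-b_j}$. There are at most $2^{q_j+b_j}$ such states. Discard an unbiased pair if one of its live states is also live for $r$ other unbiased replicas with the same $a$. The replicas are conditionally independent, so this has probability at most
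$$
2^{q_j+b_j}\,m_j^r\,(8\cdot2^{-b_j})^{r+1}=2^{q_j+3}(8m_j2^{-b_j})^r.
$$
Every state is live for at most $r^{j-1}\cdot r$ remaining pairs. This bounds from below the expected size of a largest spread family within $V_j$.

Now consider duplication. Take a largest spread family in each sample of $V_j$. Discard an index if its live set meets the live set of any index in another sample. The union of what remains is spread.

Given $X_{>j}$ and one sample, each index of another sample unfolds into uniform $X_1,\ldots,X_j$. It therefore makes a fixed state live with probability at most $2^{q_j-\ell_j}$. A union bound over $2^{q_j}$ states and $M_j$ indices bounds the discarding probability by $M_j2^{2q_j-\ell_j}$. Nothing is discarded if $\kappa_j=1$. This proves (5).

**The Last Segment.** Condition on $U_{k-1}$, which fixes the prediction of every index. Let $\mu$ be the conditional law of $X_k$. Its expected divergence from uniform is at most $\delta M_{k-1}$.

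An index $a\in G_{k-1}$ succeeds only if its prediction lies below $\Lambda(a)$ and is open. This has probability at most
$$
\Pr_\mu[\mu_a/\nu_a>8]+8\cdot2^{-b_k}.
$$
By (4), the success probability averaged over all indices is at most $\gamma_{k-1}+r^{k-1}\delta+2^{3-b_k}$. Every index has the original input law, so this average equals the Transformer's success probability. Summing (5) gives (2). ∎

## Appendix D: Lower Bounds for UCT

Given $t$ and segments $[\ell_{j-1},\ell_j)$, we split the trace as follows. Block $j\ge1$ contains the steps $t'<t$ of round $D$ whose highest digit differing from $t$ lies in segment $j$. Block $k$ also contains all earlier rounds. These blocks are consecutive and appear in the order $k,\ldots,1$. For $j<k$, block $j$ has at most $2^{\ell_j}$ steps of seven tokens each.

### D.1 Proof of Theorem 2(i)

**Typical Steps.** Put $\ell_0=0$, $\ell_j=16^j\lambda$ for $1\le j<k$, and $\ell_k=D$. In segment $j$, call $[\ell_{j-1},16^j\lambda/4)$ the *buffer* and $[16^j\lambda/4,16^j\lambda)$ the *core*.

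Call $t$ *typical* if at least a third of its digits in each buffer are zeros, and at least a third in each core are ones. Each of these intervals has length at least $3\lambda$. By Hoeffding's inequality and $\lambda\ge12k$, the fraction of atypical steps is at most $2ke^{-\lambda/6}\le e^{-\lambda/12}$.

Fix a typical $t$. Let the tested depths be the digits $i$ in the cores with $t_i=1$. Then $b_j\ge16^j\lambda/4$. Block $0$ is the final $\texttt{?}$.

**Making the Blocks Independent.** Use the coins $f$ of Lemma 2. For every segment $j$ and every state $v$ of depth $\ell_{j-1}$, let $\pi_j(v)$ be the path from $v$ through that segment obeying $y_i=t_i\oplus f(y_{<i})$.

Condition on all these paths, on the earlier rounds, and on every coin of round $D$ other than the coins $f(u)$. Specifying a path fixes exactly the coins along it. The remaining coins are still independent and uniform. Let their states carry the bits $x(u)=1\oplus f(u)$.

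Consider a step $t'$ of block $j$, and let $i$ be its highest digit differing from $t$. By Lemma 2(a), its walk has three parts:

- At depths less than $i$, it uses coins other than $f$, which are fixed.
- At depths from $i$ to $\ell_j-1$, it uses coins $f$ of segment $j$.
- From depth $\ell_j$ onward, its digits agree with those of $t$, so it follows the fixed paths $\pi_{j+1},\ldots,\pi_k$.

The selected state determines all tokens of a step. Hence block $j$ is a function of $X_j$, and Proposition 1 applies under the conditioning.

**Live Predictions Are Unlikely.** Take $r=16$, $\kappa_j=1$ and $m_j=2^{\ell_j/8}$. Then $m_{j+1}\ge2^{\ell_j}$ and $m_{j+2}\ge2^{32\lambda}$. Since $W\le2^\lambda$ and $k^2L\le4^k$,
$$
kr^k\delta\le2^{3+6k-31\lambda}\le2^{-\lambda}.
$$
For $j<k$ we have $q_j\le\ell_j$ and $b_j\ge\ell_j/4$. So each term of the first sum in (2) is at most $2^{51-\ell_j}\le2^{-\lambda}$. Also $2^{3-b_k}\le2^{-\lambda}$, and the last sum is empty. The prediction is therefore live with probability at most $(k+1)2^{-\lambda}$.

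**Admissible Predictions Are Usually Live.** Remove the conditioning above, and condition instead on the trace. This fixes the prediction $y$. Suppose it is admissible.

To follow $\pi_j(y_{<\ell_{j-1}})$ through buffer $j$, it must agree with the coins at the zero digits of $t$ in that buffer. There are at least $\lambda$ such coins. They are unused by Lemma 2(b), so they are independent and uniform given the trace. Thus $y$ follows one of these paths through a buffer with probability at most $k2^{-\lambda}$.

Otherwise every ancestor of $y$ at a tested depth carries a bit, and Lemma 2(b) shows that $y$ is live. Consequently
$$
A(t)\le(2k+1)2^{-\lambda}\le2^{-\lambda/2}.
$$

Finally, $L\le\log\log D-4$ gives $16^k\le\sqrt D$ and $\lambda\ge\lfloor\sqrt D\rfloor$. For $W=D^{O(1)}$ the hypothesis then holds for large $D$, which proves the last assertion. ∎

### D.2 Proof of Theorem 3(ii)

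**The Feedback.** Give each state $u$ of depth less than $D$ an independent uniform bit $x(u)$, and put $\varepsilon_u=4^{-D}16^{-|u|}$. Start with all values equal to $1/2$. For each such $u$:

- add $\varepsilon_u$ to the value of $u0$;
- subtract $2\varepsilon_ux(u)$ from the value of the depth-$D$ state $u01\cdots1$.

All values have $O(D)$ bits and lie within $2\cdot4^{-D}$ of $1/2$. Unequal sibling counts give exploration bonuses differing by $\Omega(c\,2^{-3D/2})$. For large $D$, UCT therefore takes the child with the smaller count, and Lemma 2(a) applies.

**UCT's Trajectory.** When the children of $v$ have equal positive counts, UCT compares their sums. The terms belonging to strict descendants of $v$ have total absolute value at most
$$
\sum_{h\ge1}2^h\cdot3\cdot16^{-h}\varepsilon_v=\tfrac37\varepsilon_v.
$$
The positive term of $v$ favors child $0$ by $\varepsilon_v$. The only other terms in the children's subtrees are the negative term of $v$, located at $v01\cdots1$, and possibly that of an ancestor, located at $v11\cdots1$.

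As long as all coins have been zero, step $t$ of round $D$ selects the state with digits $y_i=t_i$. The two exceptional states are then reached by the last pair of passes at $v$. Neither has been evaluated when a coin at $v$ is decided. By induction, all coins through round $D$ are zero.

At the next step, all siblings down to depth $D$ have equal counts. We claim that the walk takes child $x(v)$ at each state $v$ of depth less than $D$. Suppose it has done so above $v$. The negative term of an ancestor $u$ can lie below $v$ only if the walk entered $u0$. In that case $x(u)=0$ and the term vanishes. Hence
$$
\bigl|\mathrm{sum}(v0)-\mathrm{sum}(v1)-\varepsilon_v(1-2x(v))\bigr|\le\tfrac37\varepsilon_v,
$$
which proves the claim. Selection $T$ is thus a child of the depth-$D$ state $y$ with $y_i=x(y_{<i})$ for all $i$.

**Applying Proposition 1.** Put $b=\lfloor D/k\rfloor$, $\ell_j=jb$ for $j<k$, and $\ell_k=D$. Test every depth. Then $q_j=0$, and $y$ is the only live state of depth $D$.

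Form the blocks with $t=2^D-1$. Block $0$ consists of step $t$ and the following $\texttt{?}$, which are eight constant tokens. A step $t'<t$ whose highest zero digit is $i$ depends only on one bit at depth $i$. So block $j$ is a function of $X_j$.

Let $z=\lceil2\log D\rceil$. Take $r=1$, $m_j=2^{b-z}$, $\kappa_1=1$, and $\kappa_j=2^z$ for $j\ge2$. Then $M_j=2^{jb-z}$ for $j\ge1$, and (2) is at most
$$
8k^2LW\,2^{3z-b}+2^{3-b}+65k\,2^{-z}.
$$
The hypothesis gives $2^b\ge WD^{13}/2$ and $L\le k\le D/(13\log D)$. The bound is therefore at most
$$
\frac{128}{D^4}+\frac{16}{D^{13}}+\frac{5}{D\log D}\le\frac1D
$$
for large $D$. A Transformer that reproduces the first $T-1$ selections sees exactly this trace, and the parent of a correct selection $T$ is $y$. It thus reproduces all $T$ selections with probability at most $1/D$. ∎
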